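\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\tcbset{colback=gray!10,colframe=gray!10,boxrule=0mm,sharp corners}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\const}{\mathrm{const}}

\title{Nonparametric Identification of Latent Concepts\\ outside Pearson Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing classes of observations can reveal the concepts that generate them. We ask when such a comparison can mislead. Zheng, Xie and Zhang (2025) identify class-dependent concepts under a structural diversity condition, a sparsity constraint, and a no-cancellation condition on the estimator. We replace all three by a dimension count on the true model and determine the form of the exceptions. Suppose that the score differences of any $k$ concepts locally span at least $k+1$ dimensions. Then, under arbitrary smooth invertible mixing, each concept is identifiable unless it belongs, on some interval, to an explicit Pearson-type exponential family of dimension at most three. The bound three is attained and does not depend on the number $n_A$ of class-dependent concepts. The theorem applies with $n_A+2$ classes, even to identically distributed concepts. For every $k\ge3$ we also exhibit $k$ structurally diverse concepts that can be mixed at no cost in sparsity, although any $k-1$ of them form an identifiable model. Finally, when sparsity and no-cancellation are kept, structural diversity can be weakened to the optimal condition that different concepts have different sets of classes.
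\end{abstract}

\section{Introduction}

A learner who is shown several kinds of objects can look for the attributes in which they differ. \citet{zheng25} turned this idea into an identifiability problem. Observations are an unknown invertible function of latent concepts. Some concepts are independent given the class and have laws that vary with it, and the others ignore the class. Their main result, Theorem~2, recovers each class-dependent concept up to an invertible transformation. It assumes \emph{Structural Diversity}, which forbids the classes of one concept from being contained in those of another. It also assumes that the estimated class--concept structure is at least as sparse as the true one, and that no cancellation occurs between the two models.

Other guarantees follow one of two routes. The first uses sparsity. \citet{lachapelle26} give a nonparametric theory whose criterion for complete disentanglement, without temporal dependence, is the same non-inclusion condition. For the latent--observation structure, \citet{zheng26} show that distinct supports suffice once the indeterminacy is known to be a rotation. The second route uses strong variation across classes. For $n_A$ nonparametric concepts it asks for $2n_A$ independent vectors of derivatives, and hence at least $2n_A+1$ classes \citep{hyvarinen19,kong22}. See \citet{khemakhem20} for exponential families.

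These are sufficient conditions, and they say little about what a failure looks like. In linear independent component analysis, by contrast, only Gaussian sources can be mixed \citep{comon94}. Nonlinear maps allow more. Particular maps of two variables preserve the independence of gamma, beta, generalized inverse Gaussian, Kummer and generalized beta prime variables \citep{lukacs55,matsumoto01,sasada22}. \citet{sasada22} trace most known examples to the quadrirational maps of \citet{adler04}, and \citet{gyotoku26} uses planar web geometry to determine the laws preserved by given planar maps. In concept learning the map is unknown and the number of variables is arbitrary. This leads to the question:
\begin{center}
\emph{Which concepts can be mixed by some nonlinear map without any class revealing it?}
\end{center}

We first give an answer for one concept at a time (Thm.~\ref{thm:local}). For analytic latent densities it needs no further assumption (Cor.~\ref{cor:analytic}). Our main result follows: under a dimension count, all concepts are identifiable as soon as at most one of them is of Pearson type (Thm.~\ref{thm:global}). The class--concept structure is arbitrary, and the estimator is neither regularized nor told $n_A$. In the presence of a class-independent concept, the count is within one of being necessary (Prop.~\ref{prop:necessary}). We also determine what can be said about class-independent concepts (Prop.~\ref{prop:block}).

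We then return to sparse estimators and replace Structural Diversity by the weakest possible structural condition (Thm.~\ref{thm:sparse}). This result contains Theorem~2 of \citet{zheng25}. An explicit family of examples shows that our bounds are attained and that the problem does not reduce to pairs of concepts (Prop.~\ref{prop:cycle}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Data-generating process.}\ The class vector $c$ ranges over a set $\cC\subseteq\R^u$, finite or infinite. The concepts $z=(z_A,z_B)$ range over a product $\mathcal Z$ of $n=n_A+n_B$ open intervals, with $n_A\ge1$. As in \citet{zheng25},
\begin{equation}\label{eq:model}
x=f(z),\qquad p(z\mid c)=p_B(z_B)\prod_{i=1}^{n_A}p_i(z_i\mid c).
\end{equation}
The map $f$ is a diffeomorphism onto the observation manifold $\mathcal X$. All densities are positive and smooth in $z$, where smooth means $C^\infty$. Each $p_i(\cdot\mid c)$ is nonconstant as a function of $c$. No regularity in $c$ is needed.

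\medskip\noindent\textbf{Technical notation.}\ Write $[n]=\{1,\dots,n\}$ and fix a reference class $c^0$. For $i\in[n_A]$ define two curves in the vector space $\R^{\cC}$:
\[
\gamma_i(t)=\Big(\log\frac{p_i(t\mid c)}{p_i(t\mid c^0)}\Big)_{c\in\cC},\qquad a_i(t)=\gamma_i'(t).
\]
Thus $a_i$ lists the \emph{score differences} of concept $i$. For a nonempty open interval $J$ in the domain of $z_i$, let $V_i(J)=\spn\{a_i(t):t\in J\}$. We write $V_i$ when $J$ is the whole domain. The number $\dim V_i(J)$ is the least number of sufficient statistics with which concept $i$ is an exponential family on $J$. It is infinite if there is no such representation.

\medskip\noindent\textbf{Connective structure.}\ The structure is a matrix $M\in\{0,1\}^{n_A\times u}$ such that $p_i(\cdot\mid c)$ depends only on the class variables in $S_i=\{l:M_{il}=1\}$. Put $A_l=\{i:M_{il}=1\}$, and let $|M|$ be the number of ones.

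\medskip\noindent\textbf{Observational equivalence.}\ Hats denote a second model of the form \eqref{eq:model} on the same manifold $\mathcal X$. Its number $\hat n_A$ of class-dependent concepts is arbitrary. Put $h=\hat f^{-1}\circ f$, $\hat z=h(z)$, and $H_{ji}=\partial\hat z_j/\partial z_i$.

\begin{definition}[Equivalence and identifiability]
Two models are \emph{observationally equivalent} if they give $x$ the same law for every $c\in\cC$. The second model \emph{recovers} $z_i$ if $\hat z_j=\phi(z_i)$ on all of $\mathcal Z$, for some $j$ and some diffeomorphism $\phi$ of intervals. A concept is \emph{identifiable} if every observationally equivalent model recovers it.
\end{definition}

\section{Identifiability Theory}

How much must a concept vary across classes before it can no longer be mixed with the others? Sec.~\ref{sec:local} treats individual concepts, Sec.~\ref{sec:global} treats the whole model, and Sec.~\ref{sec:sparse} describes what sparsity adds. All proofs are in Appx.~\ref{sec:proofs}.

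\begin{tcolorbox}
\begin{example}\label{ex:running}
As a running example, take $n_A\ge3$, a single class variable $c\in\{0,1,\dots,n_A+1\}$, and the same law $p_i(t\mid c)\propto\exp(-t^2+\sin ct)$ on $\R$ for every $i$. All rows of $M$ coincide, and there are fewer than $2n_A+1$ classes. Neither route described in the introduction applies.
\end{example}
\end{tcolorbox}

\subsection{Learning Individual Concepts by Local Comparison}\label{sec:local}

We begin with the exceptional laws.

\begin{definition}[Pearson type]\label{def:pearson}
Concept $i$ is of \emph{Pearson type} on an open interval $J$ if there is a smooth coordinate $s$ on $J$ in which its densities satisfy
\begin{equation}\label{eq:pearson}
\frac{\partial}{\partial s}\log p_i(s\mid c)=\frac{P_c(s)-\tfrac12Q'(s)}{Q(s)}\qquad\text{for all }c\in\cC.
\end{equation}
Here $P_c$ and $Q$ are real polynomials with $\deg P_c\le2$ and $\deg Q\le4$, and $Q$ does not depend on $c$. A \emph{Pearson cluster} is a set $K\subseteq[n_A]$ with $|K|\ge2$ for which there are open intervals $J_i$ such that each $i\in K$ is of Pearson type on $J_i$ and
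\[
\dim\sum_{i\in K}V_i(J_i)=|K|+1.
\]
\end{definition}

Eq.~\eqref{eq:pearson} extends Pearson's classical equation. The choices $Q=1$, $s$, $s(1-s)$, $s^2$, $s(1+s)$ and $s(1+s)(1+\delta s)$ cover the Gaussian, gamma, beta, generalized inverse Gaussian, Kummer and generalized beta prime laws. The score differences are $(P_c-P_{c^0})/Q$, so Pearson type forces $\dim V_i(J)\le3$.

Let $T(z)=\spn\{a_i(z_i):i\in[n_A]\}$. We call concept $i$ \emph{curved} at $z$ if $a_i'(z_i)\notin T(z)$, and write $N(z)$ for the set of such concepts.

\begin{theorem}[Learning by local comparison]\label{thm:local}
Suppose that $N(z)$ equals a fixed set $N$ for all $z$ in a dense subset of $\mathcal Z$.
\begin{enumerate}
\item In every observationally equivalent model, some $|N|$ estimated concepts are a diffeomorphic function of $z_N$.
\item Every concept in $N$ is identifiable or belongs to a Pearson cluster $K\subseteq N$.
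\end{enumerate}
\end{theorem}

\begin{corollary}[Learning analytic concepts]\label{cor:analytic}
Suppose that each $p_i(\cdot\mid c)$ is real analytic. Then there is a set $F\subseteq[n_A]$ with $\dim\sum_{i\in F}V_i\le|F|$ such that every class-dependent concept is identifiable, lies in a Pearson cluster, or lies in $F$. In particular, a concept with $\dim V_i>\max(n_A,3)$ is always identifiable.
\end{corollary}

\begin{tcolorbox}
\textbf{Insights.}\ With analytic densities, a concept can fail to be identifiable for only two reasons. Either it belongs to a group with no more sufficient statistics than members, or its law satisfies \eqref{eq:pearson}. The mixing function and the estimated model need only be smooth.
\end{tcolorbox}

\noindent\textbf{Discussion on the proof.}\ Log-likelihood ratios are additive in both models. Simultaneous diagonalization, as in second-order source separation \citep{belouchrani97}, splits $h$ locally into blocks. On a block of size $k\ge2$, the ratios trace out a hypersurface in $\R^{k+1}$ that is a sum of $k$ curves in two ways. By a theory going back to Lie and Wirtinger, such hypersurfaces come from algebraic curves of degree $2k$ \citep{griffiths76,little83}. That theory allows irreducible curves of every large genus, so it gives no bound independent of $k$.

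The additional information is the Jacobian determinant, which cancels in every likelihood ratio. We show that it forbids two concepts of the same model from lying on one component of the curve. Every component is then a line or a conic, and a genus count gives \eqref{eq:pearson}.

\subsection{Learning All Concepts by Global Comparison}\label{sec:global}

The following condition makes every class-dependent concept curved on a dense set.

\begin{assumption}[Score Diversity]\label{as:score}
For every nonempty $I\subseteq[n_A]$ and all open intervals $(J_i)_{i\in I}$,
\[
\dim\sum_{i\in I}V_i(J_i)\ge|I|+1.
\]
\end{assumption}

\begin{theorem}[Learning by global comparison]\label{thm:global}
Under Assump.~\ref{as:score}, every class-dependent concept that lies in no Pearson cluster is identifiable. There is no Pearson cluster in either of the following cases:
\begin{enumerate}
\item[(a)] At most one concept is of Pearson type on some interval. This holds if all but at most one concept have $\dim V_i(J)\ge4$ for every $J$.
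\item[(b)] The bound in Assump.~\ref{as:score} holds with $|I|+2$ whenever $|I|\ge2$.
\end{enumerate}
If there is no Pearson cluster, every observationally equivalent model has $\hat n_A=n_A$ and satisfies $\hat z_{\pi(i)}=\phi_i(z_i)$ for all $i\in[n_A]$, with a permutation $\pi$ of $[n_A]$ and diffeomorphisms $\phi_i$. In particular, the laws of $\hat z_{\pi(i)}$ and $z_i$ depend on the same class variables.
\end{theorem}

\begin{tcolorbox}
\textbf{Insights.}\ In Example~\ref{ex:running} with $c^0=0$, we have $a_i(t)=(c\cos ct)_c$. This curve spans $n_A+1\ge4$ dimensions on every interval. Hence $n_A+2$ classes identify all $n_A$ concepts, for every $f$ and every $p_B$.
\end{tcolorbox}

\noindent\textbf{Discussion on score diversity.}\ The assumption concerns the true latent laws alone. It cannot be weakened by much.

\begin{proposition}[Too little diversity]\label{prop:necessary}
Suppose that $n_B\ge1$ and that $\dim\sum_{i\in I}V_i(J_i)<|I|$ for some $I$ and some open intervals $J_i$. Then some concept in $I$ is not identifiable.
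\end{proposition}

\noindent\emph{Comparison with earlier conditions.}\ In our notation, \citet{hyvarinen19} and \citet{kong22} assume that the $2n_A$ vectors $a_i,a_i'$ are linearly independent. This gives dimension at least $2|I|$ for every $I$, so for smooth models their component-wise results fall under case~(b). Case~(b) needs only the linear algebra in our proof. Case~(a) is the harder statement, and is the analogue of Comon's condition that at most one source be Gaussian. Neither case restricts $M$ or $\hat M$, unlike \citet{zheng25} and \citet{lachapelle26}.

\medskip\noindent\emph{Limitations.}\ We do not classify models in which some set $I$ spans exactly $|I|$ dimensions. Also, membership in a Pearson cluster is a necessary condition for failure under Assump.~\ref{as:score}. We do not claim that every cluster can be mixed by a globally defined map. Sec.~\ref{sec:examples} gives clusters of every size that can.

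\medskip\noindent\textbf{Class-independent concepts.}\ Theorem~2 of \citet{zheng25} also concludes that $\hat z_B$ is a function of $z_B$. For this it assumes \emph{distributional variability}: every event of positive probability that is not determined by $z_B$ has different probabilities under some two classes. The next result explains why Thm.~\ref{thm:global} has no such clause.

\begin{proposition}[Learning class-independent concepts]\label{prop:block}
\leavevmode
\begin{enumerate}
\item No model with $n_B\ge1$ satisfies distributional variability.
\item If an equivalent model recovers all class-dependent concepts, then for each $z_A$ the map $z_B\mapsto\hat z_B$ is a diffeomorphism carrying $p_B$ to $\hat p_B$. If $n_B=1$, it does not depend on $z_A$.
\item If $n_B\ge2$, every model has an equivalent one, with the same latent laws and structure, in which $\hat z_A=z_A$ but $\hat z_B$ is not a function of $z_B$.
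\end{enumerate}
\end{proposition}

\subsection{Learning Concepts and Structure with Sparsity}\label{sec:sparse}

Sparsity remains useful for models that Thm.~\ref{thm:global} does not cover. For $v\in\R^{\cC}$, let $\Delta_lv$ list the differences $v(c)-v(c')$ over all pairs in $\cC$ that differ only in coordinate $l$. We consider two nondegeneracy conditions.
\begin{itemize}
\item[(NC)] \emph{No cancellation.} We have $\hat n_A=n_A$. If $j\le n_A$ and $H_{ji}\not\equiv0$, then $i\le n_A$ and $S_i\subseteq\hat S_j$.
\item[(SI)] \emph{Sufficient influence.} On a dense set of $z$, the vectors $\Delta_la_i(z_i)$, $i\in A_l$, are linearly independent for every $l$.
\end{itemize}
Condition (SI) follows \citet{lachapelle26}. Condition (NC) is implied by the hypotheses of Theorem~2 of \citet{zheng25}, which takes $\hat n_A=n_A$. Indeed, distributional variability forces $n_B=0$ by Prop.~\ref{prop:block}. With $z_A=g(c,\theta)$, their Condition~1 says that certain values of $\partial g/\partial c_l$ span the coordinate subspace of $A_l$. Their Condition~2 says that a constant matrix with the support of $H$ maps these values into the coordinate subspace of $\hat A_l$. So column $i$ of $H$ is supported in $\hat A_l$ whenever $i\in A_l$, which is (NC).

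\begin{theorem}[Learning by sparse comparison]\label{thm:sparse}
Consider two observationally equivalent models with $|\hat M|\le|M|$ that satisfy (NC) or (SI). If the rows of $M$ are distinct, then every class-dependent concept is recovered and $\hat M$ is a row permutation of $M$.

Conversely, let $M$ have nonzero rows, two of which are equal. Then there are equivalent models with $\hat M=M$ that satisfy both (NC) and (SI), and in which neither of the two concepts is recovered.
\end{theorem}

\begin{tcolorbox}
\textbf{Insights.}\ Nested sets $S_i$ are allowed, such as those of a general attribute and a more specific one. With $u$ class variables, Structural Diversity admits at most $\binom{u}{\lfloor u/2\rfloor}$ concepts by Sperner's theorem. Distinct rows admit $2^u-1$.
\end{tcolorbox}

\noindent\textbf{Connection with triangular models.}\ The support counting in the proof is that of \citet{zheng25} and \citet{lachapelle26}. With distinct rows it makes $h$ triangular. Independence then removes the off-diagonal entries, through the familiar uniqueness of monotone triangular transport \citep[see][]{xi23}.

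\section{Examples}\label{sec:examples}

We test the bounds on exactly solvable models. Clusters of size two that can be mixed are classical. One can rotate two Gaussians of equal variance, or replace two gamma variables of equal rate by their sum and ratio. The next example has any larger size.

\medskip\noindent\textbf{Setup.}\ Let $k\ge3$, $n_A=k$ and $n_B=0$, with indices taken modulo $k$. The class vector is $c=(c_1,\dots,c_k,c_*)\in(0,\infty)^k\times\R$, and
\[
p_i(t\mid c)\propto t^{c_*-1}\exp(-c_it-c_{i-1}/t),\qquad t>0.
\]
Define $h$ by
\begin{equation}\label{eq:cycle}
\hat z_i=z_i\frac{\kappa_i}{\kappa_{i-1}},\qquad
\kappa_i=\sum_{m=1}^k(z_{i+1}\cdots z_{i+m-1})^2z_{i+m}.
\end{equation}
The map itself is not new. It is a specialization of the geometric $R$-matrix \citep[see][]{lam12}, for which related invariance properties appear in \citet{corwin24}.

\begin{proposition}[Clusters of every size]\label{prop:cycle}
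\leavevmode
\begin{enumerate}
\item The map \eqref{eq:cycle} gives an observationally equivalent model with $\hat M=M$ that recovers no concept.
\item Assump.~\ref{as:score} holds, and $\dim V_i(J)=3$ for all $i$ and $J$. Deleting any one concept leaves a model in which all concepts are identifiable.
\item The two models satisfy Structural Diversity, the sparsity constraint, Condition~1, and distributional variability (modulo null sets) of \citet{zheng25}.
\end{enumerate}
\end{proposition}

So the number four in Thm.~\ref{thm:global}(a) cannot be lowered, and an obstruction can involve arbitrarily many concepts without involving any smaller set. The example also shows that Condition~2 of \citet{zheng25}, which depends on the estimator, cannot be dropped from their theorem.

\section{Conclusion}

Under score diversity, conditional independence identifies every concept outside an explicit list of exponential families of dimension at most three. Neither structural diversity nor sparsity is needed for this. When sparsity is used, distinct rows are the exact structural requirement. Two questions remain open: the classification of groups with exactly as many sufficient statistics as members, and the determination of which Pearson clusters admit a global mixing map.

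\appendix

\section{Summary of Notation}

\begin{itemize}
\item $\gamma_i$ and $a_i=\gamma_i'$: log-likelihood ratios and score differences. For class-independent coordinates we set $\gamma_i=0$ and $S_i=\emptyset$.
\item $V_i(J)$ and $T(z)$: the span of one curve $a_i$ over an interval, and the span of all $a_i$ at one point.
\item $h$, $H$ and $G=H^{-1}$: the map from true to estimated concepts, its Jacobian, and the inverse Jacobian.
\item A \emph{box} is a product of nonempty open intervals. It is \emph{regular} if the rank of every subfamily of $\{a_i,a_i':i\in[n]\}$ is constant on it.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Basic identities and cited results}

Linear independence in $\R^{\cC}$ is witnessed by finitely many coordinates. Hence ranks are lower semicontinuous, every open set contains a regular box, and coefficients with respect to a smooth frame are smooth. The set $N(z)$ is constant on a regular box. By uniqueness for linear differential equations, a span of constant dimension that contains the $z_l$-derivatives of its generators does not depend on $z_l$.

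Observational equivalence means that
\begin{equation}\label{eq:cov}
p(z\mid c)=\hat p(h(z)\mid c)\,|\det H(z)|.
\end{equation}
Dividing by the same equation at $c^0$, taking logarithms, and then differentiating gives
\begin{equation}\label{eq:first}
\sum_i\gamma_i(z_i)=\sum_j\hat\gamma_j(\hat z_j),\qquad a_i=\sum_jH_{ji}\hat a_j.
\end{equation}
So the $\hat a_j$ also span $T(z)$. Differentiate again and reduce modulo $T(z)$. The second derivatives of $h$ disappear, leaving
\begin{equation}\label{eq:second}
\diag(a_i')\equiv H^\top\diag(\hat a_j')H,\qquad\text{that is,}\qquad
G_{ij}\,a_i'\equiv H_{ji}\,\hat a_j'\pmod{T(z)}\quad\text{for all }i,j.
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
Let $I\subseteq[n]$. Suppose that at each point of a dense set, some $|I|$ rows of $H$ vanish outside the columns $I$. Then the same set $\hat I$ of rows does so everywhere, and $\hat z_{\hat I}$ is a diffeomorphic function of $z_I$.
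\end{lemma}

\begin{proof}
For each set of $|I|$ rows, the points where these rows vanish outside $I$ form a closed set. These finitely many closed sets cover $\mathcal Z$, and they are disjoint because $H$ is invertible. By connectedness one of them is $\mathcal Z$. The rows $I$ of $G$ then vanish outside the columns $\hat I$. Both domains are boxes, so $\hat z_{\hat I}$ and $z_I$ are smooth functions of each other.
\end{proof}

We use three classical facts about a reduced complex projective curve $C$, which may be singular or reducible. Let $\omega_C$ be its sheaf of Rosenlicht differentials. These are the meromorphic $1$-forms $\theta$ on the normalization such that, for each $q\in C$ and $\varphi\in\cO_{C,q}$, the residues of $\varphi\theta$ above $q$ sum to zero. Forms regular on the normalization are local sections of $\omega_C$. At smooth points there are no others.

\begin{fact}[Converse of Abel's theorem]\label{fact:abel}
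Let $d\ge3$ germs of smooth complex curves in $\mathbb P^k$, $k\ge2$, cross a hyperplane transversally at distinct points. Let $X_\alpha(\xi)$ be the point where germ $\alpha$ meets a nearby hyperplane $\xi$. Suppose that nonzero holomorphic $1$-forms $\theta_\alpha$ on the germs satisfy $\sum_\alpha X_\alpha^*\theta_\alpha=0$. Then the germs lie on a reduced projective curve $C$ of degree $d$, and the $\theta_\alpha$ are restrictions of one global section of $\omega_C$.
\end{fact}

\begin{fact}[Duality and Riemann--Roch]\label{fact:rr}
We have $\chi(\omega_C)=-\chi(\cO_C)=h^0(\omega_C)-h^0(\cO_C)$ and $\chi(\cO_C(1))=\deg C+\chi(\cO_C)$. If $C$ is connected and $D$ is a finite set of smooth points, then any numbers on $D$ that sum to zero are the residues of a global section of $\omega_C(D)$.
\end{fact}

\begin{fact}[Biduality]\label{fact:dual}
The dual variety of an irreducible curve other than a line is an irreducible hypersurface, is not a hyperplane, and determines the curve. Its general point is a hyperplane tangent to the curve at exactly one smooth point, with intersection multiplicity two.
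\end{fact}

For Fact~\ref{fact:abel} see \citet{griffiths76}, \citet{henkin99} and \citet[Ch.~4]{pereira15}. Fact~\ref{fact:rr} follows from Rosenlicht duality \citep[\S5.2]{conrad00}. For Fact~\ref{fact:dual} see \citet[Ch.~1]{gkz94}.

\subsection{Proof of Theorem~\ref{thm:local}}

Fix an observationally equivalent model.

\medskip\noindent\textbf{Step 1: Separating the curved concepts.}\ At a point with $N(z)=N$, let $\hat N=\{j:\hat a_j'\notin T(z)\}\subseteq[\hat n_A]$. By \eqref{eq:second}, the rows $\hat N$ of $H$ vanish outside the columns $N$, and the rows $N$ of $G$ vanish outside the columns $\hat N$. Invertibility gives $|\hat N|=|N|$, and Lemma~\ref{lem:glue} proves part~1.

The diffeomorphism $z_N\mapsto\hat z_{\hat N}$ carries marginal laws to marginal laws for every class. We replace the two models by these marginals. This can only shrink $T$. So from now on both models factorize completely, and every concept is curved on a dense set, hence on every regular box.

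On a regular box the $a_i$ are linearly independent. Otherwise some $a_i(z_i)$ would lie in $\spn\{a_l(z_l):l\ne i\}$ throughout the box, and differentiating in $z_i$ would give $a_i'\in T$.

\medskip\noindent\textbf{Step 2: An irreducible block.}\ Suppose that concept $i_0$ is not recovered. By Lemma~\ref{lem:glue}, there is an open set on which no row of $H$ is supported on $\{i_0\}$. Inside it choose a regular box $\prod_iJ_i$ on which the support of $H$ is constant.

Join column $i$ to row $j$ when $H_{ji}\ne0$. The connected component of column $i_0$ has a set $K$ of columns and equally many rows, since $H$ is invertible. By the choice of the box, $k=|K|\ge2$. Freeze the true coordinates outside $K$. This also freezes the estimated coordinates outside the component. Label both index sets by $[k]$, and let $H$, $G$ and $T=\spn(a_1,\dots,a_k)$ refer to this block. Then \eqref{eq:cov}--\eqref{eq:second} hold for the block, up to a constant factor in \eqref{eq:cov} and an additive constant in the first equation of \eqref{eq:first}.

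Every $a_i'$ is nonzero modulo $T$. Each column of $G$ is nonzero, so by \eqref{eq:second} the same is true of every $\hat a_j'$. Therefore
\begin{equation}\label{eq:support}
H_{ji}\ne0\iff G_{ij}\ne0,
\end{equation}
and in that case $a_i'$ and $\hat a_j'$ are proportional modulo $T$. By connectedness, the $(k+1)$-dimensional space $E=T+\R a_i'$ does not depend on $i$. It does not depend on $z_l$ either: for $i\ne l$, the $z_l$-derivatives of $a_1,\dots,a_k,a_i'$ lie in $E$. Thus $E$ is constant, and
\[
\sum_{i\in K}V_i(J_i)=E,\qquad\dim E=k+1.
\]
This remains true when the box is shrunk. It is left to show that each concept in $K$ is of Pearson type near a fixed point $z^0$ of the box.

The $2k$ vectors $a_i,\hat a_j$ are pairwise nonproportional at $z^0$. Each of the two families is independent. If $a_i$ were proportional to $\hat a_j$, then column $i$ of $H$ would be supported on $\{j\}$ and column $j$ of $G$ on $\{i\}$. By \eqref{eq:support}, $i$ and $j$ would form a whole component, contrary to $k\ge2$.

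\medskip\noindent\textbf{Step 3: Two identities on hyperplanes.}\ Index the $k$ true and $k$ estimated concepts together by $\alpha\in[2k]$. Put $\epsilon_\alpha=1$ for true concepts and $\epsilon_\alpha=-1$ for estimated ones. Write $\gamma_\alpha$, $a_\alpha$ and $p_\alpha=p_\alpha(\cdot\mid c^0)$ accordingly.

Let $\xi^0\in E^*$ have kernel $T(z^0)$. At the base point, $\xi^0(a_\alpha)=0$ and $\xi^0(a_\alpha')\ne0$. So the curves $a_\alpha$ define $2k$ arcs in $\mathbb P(E)$ that cross the hyperplane $\xi^0$ transversally at distinct points. Choose $\eta\in E^*$ vanishing at none of these points, and put $v_\alpha=a_\alpha/\eta(a_\alpha)$. We use $b=\xi^0(v_\alpha)$ as the local coordinate of concept $\alpha$, and transform its densities accordingly.

For $\xi$ near $\xi^0$, let $b_\alpha(\xi)$ be the unique small root of $\xi(v_\alpha(b))=0$, and let $X_\alpha(\xi)$ be the corresponding point of the arc. If the true concepts take the values $b_\alpha(\xi)$, then $\xi$ annihilates $T$ and hence every $\hat a_j$. So the estimated concepts also take their values $b_\alpha(\xi)$. Eq.~\eqref{eq:first} gives
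\begin{equation}\label{eq:abel}
\sum_\alpha\epsilon_\alpha\gamma_\alpha(b_\alpha(\xi))=\const.
\end{equation}
Applying $\xi$ to \eqref{eq:second} gives $(\det H)^2=\prod_\alpha\xi(a_\alpha')^{\epsilon_\alpha}$. Together with \eqref{eq:cov}, this yields
\begin{equation}\label{eq:volume}
\sum_\alpha\epsilon_\alpha\log\frac{p_\alpha^2}{|\xi(a_\alpha')|}\bigg|_{X_\alpha(\xi)}=\const.
\end{equation}
Each term of \eqref{eq:volume} is unchanged by reparametrizing its arc, because $\xi(a_\alpha)=0$ at $X_\alpha(\xi)$. With $\lambda_\alpha=\log(p_\alpha^2/|\eta(a_\alpha)|)$, the identity reads
\begin{equation}\label{eq:psi}
\sum_\alpha\epsilon_\alpha\lambda_\alpha(b_\alpha(\xi))=\Psi(\xi)+\const,\qquad
\Psi(\xi)=\sum_\alpha\epsilon_\alpha\log\xi\big(v_\alpha'(b_\alpha(\xi))\big).
\end{equation}
The logarithms are defined near $\xi^0$ because $\xi^0(v_\alpha')=1$.

\medskip\noindent\textbf{Step 4: The arcs are algebraic.}\ Fact~\ref{fact:abel} needs analytic data. We obtain analyticity by the classical moment argument \citep[cf.][]{henkin99,weimann07}. Choose $\zeta\in E^*$ such that the functions $x_\alpha=\zeta(v_\alpha)$ have distinct values at $0$. For $\xi=\xi^0-\beta\eta-\sigma\zeta$ we have $b_\alpha=\beta+\sigma x_\alpha(b_\alpha)$, so $\partial_\sigma b_\alpha=x_\alpha(b_\alpha)\partial_\beta b_\alpha$. Induction gives Lagrange's formula, valid for every smooth $\phi$ and $m\ge0$:
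\begin{equation}\label{eq:lagrange}
\partial_\sigma^m\partial_\beta\,\phi(b_\alpha)\big|_{\sigma=0}=\partial_\beta^m\big(x_\alpha^m\phi'\big)(\beta).
\end{equation}
Put $r_\alpha=\epsilon_\alpha\eta(a_\alpha)\ne0$. By \eqref{eq:abel} and \eqref{eq:lagrange}, each $\mu_m=\sum_\alpha r_\alpha x_\alpha^m$ is a polynomial in $\beta$.

Write $\prod_\alpha(Y-x_\alpha)=Y^{2k}+\sum_{l<2k}e_lY^l$. Then $\sum_{l<2k}e_l\mu_{l+m}=-\mu_{2k+m}$ for $0\le m<2k$. This linear system has determinant $\prod_\alpha r_\alpha\prod_{\alpha<\alpha'}(x_\alpha-x_{\alpha'})^2\ne0$. So the $e_l$ are analytic, and so are the simple roots $x_\alpha$. Inverting the Vandermonde matrix $(x_\alpha^m)_{m<2k}$ shows that the $r_\alpha$ are analytic. The admissible $\zeta$ span $E^*$, so $v_\alpha$ and $a_\alpha$ are analytic.

Now complexify. For $\zeta\in E^*$ vanishing at no base point, \eqref{eq:abel} allows us to apply Fact~\ref{fact:abel} to the forms $\epsilon_\alpha\zeta(a_\alpha)\,db$. We obtain a curve $C\subset\mathbb P(E_{\mathbb C})$ of degree $2k$. The Zariski closure of the arcs already has degree at least $2k$, so it equals $C$. Hence $C$ does not depend on $\zeta$, the base points are smooth on $C$, and a component of degree $d$ contains exactly $d$ arcs. By linearity we obtain, for every $\zeta\in E_{\mathbb C}^*$, a section $\omega_\zeta\in H^0(\omega_C)$ with
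\begin{equation}\label{eq:forms}
\omega_\zeta=\epsilon_\alpha\zeta(a_\alpha)\,db\ \text{ on arc }\alpha,\qquad\omega_\zeta=(\zeta/\eta)\,\omega_\eta\ \text{ on }C.
\end{equation}

The $v_\alpha$ are now algebraic functions of $b$. By \eqref{eq:psi} and \eqref{eq:lagrange},
\[
\partial_\beta^m\sum_\alpha\epsilon_\alpha x_\alpha^m\lambda_\alpha'=\partial_\sigma^m\partial_\beta\Psi\big|_{\sigma=0},\qquad0\le m<2k.
\]
The right sides are algebraic functions of $\beta$, analytic at $0$. So are the entries of the inverse Vandermonde matrix. Each $\lambda_\alpha$ is therefore built from finitely many such functions by sums, products and integration. It follows that $\lambda_\alpha$ is analytic near $0$. Moreover, there is a finite set $\Sigma\subset\mathbb C$ such that $\lambda_\alpha$ continues analytically along every path in $\mathbb C\setminus\Sigma$ starting near $0$.

\medskip\noindent\textbf{Step 5: Every component is a line or a conic.}\ We claim that no component $\Gamma$ of $C$ contains two arcs $\alpha\ne\alpha'$ with $\epsilon_\alpha=\epsilon_{\alpha'}$. Suppose that one does. Then $\Gamma$ is not a line.

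Let $\Xi\subset C$ consist of the singular points, the zeros of $\eta$, and the points where $b=\xi^0/\eta$ lies in $\Sigma$ or has zero differential. This set is finite because $b$ is nonconstant on each component. Off $\Xi$, the affine position $v$ and its derivative $v'=dv/db$ are holomorphic. By Fact~\ref{fact:dual}, a general tangent hyperplane $\xi^*$ of $\Gamma$ avoids $\Xi$, meets $C$ doubly at one point $q\in\Gamma$, and meets it transversally at $2k-2$ other points.

Let $W$ be the set of $\xi\in E_{\mathbb C}^*$ that avoid $\Xi$ and are transversal to $C$. Consider the triples $(X,X',\xi)$ in which $X\ne X'$ are smooth points of $\Gamma$ and $\xi$ vanishes at both. They form a vector bundle over an irreducible variety. The triples with $\xi\in W$ form a nonempty Zariski-open subset, which is therefore path-connected. So there is a path in $W$, from a point near $\xi^0$ to a point near $\xi^*$, along which $X_\alpha$ and $X_{\alpha'}$ move to the two intersection points near $q$. Extend it inside a small ball to end at $\xi^*$, staying in $W$ before the endpoint. All $2k$ intersection points then follow paths in $C\setminus\Xi$, endpoints included.

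Continue the exponential of \eqref{eq:psi} along this path:
\[
\exp\sum_{\delta\in[2k]}\epsilon_\delta\lambda_\delta(b_\delta(\xi))=\const\cdot\prod_{\delta\in[2k]}\xi\big(v'(X_\delta(\xi))\big)^{\epsilon_\delta}.
\]
By Step~4, the left side has a finite nonzero limit at $\xi^*$. On the right, $\xi(v')$ tends to zero for $\delta=\alpha,\alpha'$ by tangency. It has a finite nonzero limit for all other $\delta$ by transversality. Since $\epsilon_\alpha=\epsilon_{\alpha'}$, the right side tends to $0$ or $\infty$. This contradiction proves the claim.

So each component is either a line carrying one arc, or a smooth conic carrying one true and one estimated arc.

\medskip\noindent\textbf{Step 6: The forms $\omega_\zeta$ generate $\omega_C$.}\ Let $D$ be a finite set of smooth points of $C$ not on $\xi^0$, and let $\theta\in H^0(\omega_C(D))$. Then
\begin{equation}\label{eq:trace}
\sum_\alpha X_\alpha^*\theta=\sum_{q\in D}(\operatorname{res}_q\theta)\,d\log\xi(q),
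\end{equation}
where each $q$ is represented by a fixed vector. This is Abel's theorem. To verify it, apply the residue theorem to $(\dot\xi/\xi)\theta$ for $\dot\xi\in E_{\mathbb C}^*$. Singular points contribute zero, and $X_\alpha(\xi)$ contributes $-(X_\alpha^*\theta)(\dot\xi)$.

Let $\mathcal A$ be the space of tuples $(\theta_\alpha)$ of holomorphic $1$-form germs on the arcs with $\sum_\alpha X_\alpha^*\theta_\alpha=0$. Every component contains an arc, so by \eqref{eq:trace} restriction embeds $H^0(\omega_C)$ in $\mathcal A$. We bound $\dim\mathcal A$ by the usual filtration argument for webs \citep[Ch.~2]{pereira15}. Take primitives of the $\theta_\alpha$ that vanish at $0$. At $\xi^0$ we have $db_\alpha(\dot\xi)=-\dot\xi(v_\alpha(0))$. So if all primitives vanish to order at least $m$, their coefficients of $b^m$ lie in
\[
\mathcal R_m=\Big\{t\in\mathbb C^{2k}:\sum_\alpha t_\alpha v_\alpha(0)^{\otimes m}=0\Big\}.
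\]
Hence $\dim\mathcal A\le\sum_{m\ge1}\dim\mathcal R_m$. We bound each term.
\begin{itemize}
\item The $v_\alpha(0)$ span a space of dimension $k$, so $\dim\mathcal R_1=k$.
\item After rescaling its coordinates, an element of $\mathcal R_2$ is a relation $\sum_it_ia_i^{\otimes2}=\sum_j\hat t_j\hat a_j^{\otimes2}$. By \eqref{eq:first} this means $H\diag(t)H^\top=\diag(\hat t)$, or $H_{ji}t_i=G_{ij}\hat t_j$. By \eqref{eq:support} and connectedness, an element with one zero coordinate is zero. So $\dim\mathcal R_2\le1$.
\item Let $t\in\mathcal R_m$ with $m\ge3$. Choose $\zeta$ vanishing at $v_1(0)$ and at no other $v_\alpha(0)$. Contracting with $\zeta\otimes\eta^{\otimes(m-3)}$ gives the element $(t_\alpha\zeta(v_\alpha(0)))_\alpha$ of $\mathcal R_2$, whose first coordinate is zero. So $t_\alpha=0$ for $\alpha\ne1$, and then $t=0$.
\end{itemize}
Therefore $h^0(\omega_C)\le\dim\mathcal A\le k+1$.

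By \eqref{eq:forms}, the assignment $\zeta\mapsto\omega_\zeta$ defines a map of sheaves $\cO_C(1)\to\omega_C$. It is injective with cokernel of finite length, since $\omega_\eta$ is nonzero on every component. By Fact~\ref{fact:rr}, this length is
\[
\chi(\omega_C)-\chi(\cO_C(1))=2\big(h^0(\omega_C)-h^0(\cO_C)-k\big)\le0.
\]
So the length is zero, $h^0(\cO_C)=1$ and $h^0(\omega_C)=k+1$. We conclude that $C$ is connected, that $\mathcal A=H^0(\omega_C)$, and that $\omega_\zeta$ generates $\omega_C$ wherever $\zeta\ne0$.

\medskip\noindent\textbf{Step 7: The score differences.}\ Let $\Gamma$ be a component, of degree $d\in\{1,2\}$. It contains a real arc, so it has a real parametrization $\mathbb P^1\cong\Gamma$ by a polynomial $\nu(s)$ of degree $d$ with coefficients in $E$. We arrange that $s=\infty$ is a smooth point $q_\Gamma$ of $C$ not on $\xi^0$. By \eqref{eq:forms}, $\omega_\zeta=\zeta(\nu(s))\,ds/Q(s)$ on $\Gamma$, for one real rational function $Q$.

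At a point with finite $s$, the form equal to $ds$ on $\Gamma$ and to zero on the other components is a local section of $\omega_C$. It is thus a regular multiple of a generator $\omega_\zeta$, which shows that $Q$ has no pole there. So $Q$ is a polynomial. At the smooth point $q_\Gamma$, a generator is regular and nonzero, so $\deg Q=d+2\le4$. In the coordinate $s$, every arc on $\Gamma$ satisfies
\begin{equation}\label{eq:score}
a_\alpha(s)=\epsilon_\alpha\,\nu(s)/Q(s).
\end{equation}

\medskip\noindent\textbf{Step 8: The reference densities.}\ In the coordinates $s$, put $\Lambda_\alpha=\log(p_\alpha^2|Q|)$, which is analytic by Step~4. By \eqref{eq:score}, Eq.~\eqref{eq:volume} becomes
\[
\sum_\alpha\epsilon_\alpha\Lambda_\alpha(X_\alpha(\xi))=\sum_\alpha\epsilon_\alpha\log\big|\xi(\nu')\big|_{X_\alpha(\xi)}+\const,
\]
where each arc uses the $\nu$ and $Q$ of its own component. On a conic, the quadratic $\xi(\nu(s))$ has opposite derivatives at its two roots. The two arcs have opposite signs, so their terms on the right cancel. On a line $\Gamma$, the vector $\nu'$ is constant and represents $q_\Gamma$. The right side is therefore
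\[
\sum_{\text{lines }\Gamma}\epsilon_\Gamma\log|\xi(q_\Gamma)|+\const,
\]
where $\epsilon_\Gamma$ is the sign of the arc on $\Gamma$. These signs sum to zero, since all $2k$ signs do.

Let $D=\{q_\Gamma:\Gamma\text{ a line}\}$. Since $C$ is connected, Fact~\ref{fact:rr} provides $\theta\in H^0(\omega_C(D))$ with residues $\epsilon_\Gamma$. By \eqref{eq:trace}, the tuple $(\epsilon_\alpha\,d\Lambda_\alpha-\theta)_\alpha$ lies in $\mathcal A=H^0(\omega_C)$. So the forms $\epsilon_\alpha\,d\Lambda_\alpha$ are restrictions of one section of $\omega_C(D)$.

By Step~6, this section equals $R(s)\,ds/Q(s)$ on $\Gamma$, with $R$ regular at every finite $s$ and hence a polynomial. Its order at $q_\Gamma$ is $d-\deg R$. This order is at least $0$ on a conic and at least $-1$ on a line. In both cases $\deg R\le2$. Also $R$ is real, because $\Lambda_\alpha$ is. For a true concept $\alpha$, Eq.~\eqref{eq:score} now gives
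\[
\partial_s\log p_\alpha(s\mid c)=\frac{\Lambda_\alpha'}2-\frac{Q'}{2Q}+a_\alpha(s)_c=\frac{\tfrac12R(s)+\nu(s)_c-\tfrac12Q'(s)}{Q(s)}.
\]
This is \eqref{eq:pearson} with $P_c=\frac12R+\nu_c$. Hence $K$ is a Pearson cluster containing $i_0$. \qed

\subsection{Proofs of Corollary~\ref{cor:analytic} and Theorem~\ref{thm:global}}

\begin{lemma}\label{lem:flat}
On a regular box $\prod_iJ_i$, the set $F=[n_A]\setminus N(z)$ satisfies $\dim\sum_{i\in F}V_i(J_i)\le|F|$.
\end{lemma}

\begin{proof}
For $i\in F$ we have $a_i'\in T$, so $T$ does not depend on $z_i$. Hence $V_i(J_i)\subseteq T(z)$ throughout the box. Choose a subfamily $(a_l)_{l\in L}$ that is a basis of $T$ on the box. A fixed $v\in\sum_{i\in F}V_i(J_i)$ can be written as $\sum_{l\in L}\beta_l(z)a_l(z_l)$. Differentiating in $z_l$ gives $\beta_la_l'\in T$, so $\beta_l=0$ unless $l\in F$. Thus $v\in\spn\{a_l(z_l):l\in F\}$.
\end{proof}

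\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
A nonzero analytic minor is nonzero on an open dense set. So every subfamily of $\{a_i,a_i'\}$ has its maximal rank on an open dense set, and there $N(z)$ equals a fixed set $N$. Apply Thm.~\ref{thm:local} and Lemma~\ref{lem:flat} with $F=[n_A]\setminus N$.

It remains to note that $V_i(J)=V_i$ whenever $V_i(J)$ is finite-dimensional. Such a subspace is cut out by linear equations, each involving finitely many coordinates. These equations hold along the whole curve $a_i$ by analyticity. Hence $\dim\sum_{i\in F}V_i\le|F|\le n_A$, and $\dim V_i\le3$ in a Pearson cluster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:flat} and Assump.~\ref{as:score}, $N(z)=[n_A]$ on every regular box. These boxes have dense union, so Thm.~\ref{thm:local} gives the first claim. Cases (a) and (b) exclude Pearson clusters by Defn.~\ref{def:pearson}.

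Suppose that $\hat z_{\pi(i)}=\phi_i(z_i)$ for all $i\in[n_A]$. The map $\pi$ is injective, and $\pi(i)\le\hat n_A$ because the law of $z_i$ varies with $c$. Also $\hat\gamma_{\pi(i)}\circ\phi_i=\gamma_i$. By \eqref{eq:first}, the remaining $\hat\gamma_j(\hat z_j)$ sum to zero, so each is constant. Each is then zero, because densities integrate to one. Thus $\hat n_A=n_A$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:necessary} and~\ref{prop:block}}

Both proofs use a standard construction. Let $\varrho$ be a smooth positive density in coordinates $w$, let $l\ne m$, and let $\psi\not\equiv0$ be smooth with compact support. The vector field
\[
Y_{lm}=\varrho^{-1}\big(\partial_m\psi\;\partial_l-\partial_l\psi\;\partial_m\big)
\]
has compact support and satisfies $\operatorname{div}(\varrho Y_{lm})=0$. Its flow therefore preserves $\varrho$.

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
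The vectors $(a_l)_{l\in I}$ are linearly dependent on some regular box. So there are $i\in I$ and a smooth vector field $U$ in the variables $z_A$ with $U_i=1$ and $\sum_lU_la_l=0$. Choose local coordinates $w$ with $w_1=z_i$, $w_n=z_n$, $\partial_{w_1}=U$ and $\partial_{w_n}=\partial_{z_n}$. All likelihood ratios are independent of $w_1$ and $w_n$.

Take $\varrho$ to be the density of the reference class. The flow of $Y_{1n}$ preserves $\varrho$ and all likelihood ratios, so it preserves the law of every class. Let $h$ be the flow at a small time for which it changes $z_i$ somewhere, and put $\hat f=f\circ h^{-1}$. The map $h$ is the identity when $z_n$ lies outside a compact interval. So $\hat z_j=\phi(z_i)$ would force $j=i$ and $\phi=\mathrm{id}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
(1) Let $m$ be the median of $z_n$, and let $t$ lie in the domain of $z_1$. By independence, the event $\{(z_1-t)(z_n-m)>0\}$ has probability $1/2$ in every class. It is not determined by $z_B$, even modulo null sets.

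(2) As in the proof of Thm.~\ref{thm:global}, $\hat n_A=n_A$. Both $h$ and $z_A\mapsto\hat z_A$ are diffeomorphisms, so $z_B\mapsto\hat z_B$ is one for each $z_A$. Dividing \eqref{eq:cov} by the corresponding formula for $z_A$ shows that it carries $p_B$ to $\hat p_B$. If $n_B=1$, it is monotone in a direction that does not depend on $z_A$. It is then determined by the two distribution functions.

(3) Take $\varrho=p_B$, and let $\Phi_t$ be the flow of $Y_{12}$ in the variables $z_B$. Put $h(z)=(z_A,\Phi_{z_1}(z_B))$ and $\hat f=f\circ h^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\noindent\textbf{Triangular form under (NC).}\ The upper left $n_A\times n_A$ block of $H$ is invertible. So some permutation $\pi$ of $[n_A]$ has $H_{\pi(i)i}\not\equiv0$ for all $i$. Then $S_i\subseteq\hat S_{\pi(i)}$, and $|\hat M|\le|M|$ forces equality. Hence $\hat z_{\pi(i)}$ depends only on those $z_m$ with $m\le n_A$ and $S_m\subseteq S_i$. Number the concepts so that $|S_i|$ is nondecreasing.

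\medskip\noindent\textbf{Triangular form under (SI).}\ By \eqref{eq:first}, $\Delta_la_i=\sum_{j\in\hat A_l}H_{ji}\Delta_l\hat a_j$ for all $i$ and $l$. On the dense set in (SI), the left sides span $|A_l|$ dimensions. So $|\hat A_l|\ge|A_l|$, with equality for all $l$ by sparsity. The vectors $\Delta_l\hat a_j$, $j\in\hat A_l$, are therefore independent. For $i\notin A_l$ the left side vanishes, so $H_{ji}=0$ for $j\in\hat A_l$. By continuity, $H_{ji}\not\equiv0$ implies $\hat S_j\subseteq S_i$.

Choose a permutation $\pi$ of $[n]$ with $H_{\pi(i)i}\not\equiv0$ for all $i$. Then $\hat S_{\pi(i)}\subseteq S_i$, with equality because $|\hat M|=|M|$. In particular, $\pi$ matches the class-dependent concepts of the two models. For $i\le n_A$, the coordinate $\hat z_{\pi(i)}$ depends only on those $z_m$ with $S_m\supseteq S_i\ne\emptyset$. Number the concepts so that $|S_i|$ is nonincreasing.

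\medskip\noindent\textbf{From triangular to diagonal.}\ In both cases $\hat M$ is a row permutation of $M$. Since the rows are distinct, $\hat z_{\pi(i)}$ depends only on $z_1,\dots,z_i$. By Lemma~\ref{lem:glue}, each map $(z_1,\dots,z_i)\mapsto(\hat z_{\pi(1)},\dots,\hat z_{\pi(i)})$ is a diffeomorphism, and it carries one product law to the other.

Divide its change-of-variables formula by the one for $i-1$. For fixed $z_1,\dots,z_{i-1}$, we see that $z_i\mapsto\hat z_{\pi(i)}$ is a diffeomorphism of intervals carrying $p_i(\cdot\mid c^0)$ to $\hat p_{\pi(i)}(\cdot\mid c^0)$. The sign of its derivative is constant on $\mathcal Z$. There is only one such map of each sign, so it does not depend on $z_1,\dots,z_{i-1}$.

\medskip\noindent\textbf{Equal rows.}\ Take $\cC=\R^u$, $n_B=0$, and a smooth curve $m:\R\to\R^{n_A}$ contained in no affine hyperplane. Let $z_i\sim\mathcal N\big(\sum_{l\in S_i}m_i(c_l),1\big)$. The vector $\Delta_la_i$ lists the increments of $m_i$ for $i\in A_l$, so (SI) holds. Let $h$ rotate two coordinates with equal rows by $\pi/4$. The new coordinates are independent Gaussians with $\hat M=M$, and (NC) holds. Neither rotated concept is recovered. \qed

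\subsection{Proof of Proposition~\ref{prop:cycle}}

Put $\rho(z)=\prod_iz_i$ and $\tau_i(z)=z_i+1/z_{i+1}$. With respect to $\prod_idz_i/z_i$, the true density is proportional to $\rho^{c_*}\exp(-\sum_ic_i\tau_i)$.

The statistic $(\rho,\tau)$ is injective. Indeed, if $\tau(z)=\tau(z')$ and $z_i>z_i'$, then $z_{i+1}>z_{i+1}'$. Going around the cycle gives $\rho(z)>\rho(z')$.

\medskip\noindent(1) The definition of $\kappa_i$ gives $\kappa_{i-1}/z_i-z_i\kappa_i=1-\rho^2$. Hence
\begin{equation}\label{eq:wronskian}
\frac1{\hat z_i}=z_i+\frac{1-\rho^2}{\kappa_i},\qquad
\hat z_{i+1}=\frac1{z_{i+1}}-\frac{1-\rho^2}{\kappa_i},\qquad
\prod_i\hat z_i=\rho.
\end{equation}
So the smooth map $\iota(z)=(1/\hat z_i)_i$ of $(0,\infty)^k$ preserves $\tau$ and inverts $\rho$. By injectivity of $(\rho,\tau)$, it is an involution. Thus $h$ is a diffeomorphism.

In logarithmic coordinates, the Jacobian determinant of $\tau$ is $\rho-1/\rho$. Since $\tau\circ\iota=\tau$, the Jacobian determinant of $\iota$ has modulus one where $\rho\ne1$, and hence everywhere. So $h$ preserves $\prod_idz_i/z_i$. By \eqref{eq:wronskian}, the $\hat z_i$ are independent, with densities proportional to $t^{c_*-1}\exp(-c_i/t-c_{i-1}t)$. Thus $\hat f=f\circ h^{-1}$ gives an equivalent model with $\hat M=M$.

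On $\{\rho=1\}$ we have $\hat z_j=1/z_j$, and any two coordinates vary freely because $k\ge3$. So $\hat z_j=\phi(z_i)$ would force $i=j$ and $\phi(t)=1/t$. This contradicts \eqref{eq:wronskian} where $\rho\ne1$.

\medskip\noindent(2) For every $J$, the space $V_i(J)$ is spanned by the three functions $c\mapsto c_l-c_l^0$ with $l\in S_i=\{*,i-1,i\}$. A nonempty set $I$ therefore spans $1+|I\cup(I-1)|$ dimensions. This is $k+1$ for $I=[k]$, and at least $|I|+2$ otherwise. After deleting a concept, Thm.~\ref{thm:global}(b) applies.

\medskip\noindent(3) The sets $S_i$ are distinct and have the same size. So row $i$ is the only row that vanishes on all columns outside $S_i$. These columns, together with one column of $S_i$, witness Structural Diversity. The sparsity constraint holds because $\hat M=M$.

For Condition~1, let $g_i(c,\theta_i)$ be the quantile function of $p_i(\cdot\mid c)$, and let $l\in S_i$. If $\partial g_i/\partial c_l$ were constant in $\theta_i$, then $\partial_{c_l}\log p_i$ would be a multiple of $\partial_t\log p_i$. This is impossible, since the former is nonzero and only the latter contains $t^{-2}$. So the entries $\partial g_i/\partial c_l$, $i\in A_l$, are nonconstant functions of separate variables. The values of $\partial g/\partial c_l$ therefore span the coordinate subspace of $A_l$. The same argument applies to the estimated model.

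Finally, the natural parameter ranges over an open set, so $(\rho,\tau)$ is a complete statistic. It is injective, so every event is determined by it. An event whose probability does not depend on $c$ therefore has probability zero or one. This is distributional variability for $n_B=0$. \qed

\end{document}
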